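# Planning with Clear Preferences: PSPACE-Completeness with Two Non-Goal Observed States

Claude

*Autonomous unpublished manuscript*

## 1 Notations and Assumptions

This section fixes the planning problems under study and states what we prove about them. They are the problems handled by the PPCP algorithm of Likhachev and Stentz [1, 2], which replaces a search of the belief space by repeated searches over the observed part of the state. Theorem 2 of [1] shows that a search expands each state at most once. Theorem 9 of [1] shows that the final policy is optimal whenever some optimal policy never uses a hidden variable twice.

One might hope to extend these theorems to a polynomial bound on the total work, at least when there are few observed states. We show that, unless P = PSPACE, no algorithm has such a bound, even under all the assumptions of Theorem 9 and with only two observed states besides the goal.

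A belief state is written $X=[S(X);H(X)]$. Here $S(X)$ is an observed state, and $H(X)$ records for each hidden variable $h_i$ either its value or the symbol $u$ for unknown. All variables are unknown at $X_{\rm start}$, and execution stops at $S_{\rm goal}$. Observed states, actions and variables are listed explicitly in the input. The least expected cost of reaching the goal from $X$ is $v^*(X)$. Policies are deterministic. They may depend on the history, which does not change $v^*$.

**The hidden variables are independent and are sensed perfectly.** Each has finitely many values, all of positive rational probability. Values never change. An action controlled by a variable reveals its value.

**An action is controlled by at most one variable.** That variable determines the next observed state. The cost $c(s,a,s')$ is a positive rational that depends on the action and on the observed states before and after it.

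**Preferences are clear.** Each variable has a preferred value $b$. Whenever the variable controlling $a$ is unknown at $X$, the outcome $b$ minimizes $c(S(X),a,S(Y))+v^*(Y)$ over the outcomes $Y$.

**Some optimal policy is single-use.** A policy is *single-use* if it never executes an action whose controlling variable is already known. This assumption is the hypothesis of Theorem 9 of [1].

The *planning problem* is to decide whether $v^*(X_{\rm start})\le\theta$, given a rational $\theta$ and an input promised to satisfy these four assumptions. We prove the following.

- With two non-goal observed states and three-valued variables, the planning problem is PSPACE-complete, even with all numbers in unary (Theorem 2). In this setting, finding the first action of an optimal policy is PSPACE-hard, and there is no fully polynomial approximation scheme unless P = PSPACE (Corollary 1).
- With one non-goal observed state, it is solvable in polynomial time (Theorem 4). So two is the exact threshold.
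- With binary variables and numbers in binary, it is PSPACE-complete for six non-goal observed states (Theorem 3).
- With three non-goal observed states, it is PSPACE-complete to test the single-use assumption, or to test whether preferences are clear at all reachable belief states (Corollary 2).

We do not settle binary variables with two to five non-goal states, nor approximation within a constant factor.

The closest earlier result is the PSPACE-completeness of the stochastic Canadian traveller problem, by Fried, Shimony, Benbassat and Wenner [3]. Their graphs grow with the formula, and their policies return to edges observed earlier. Stochastic packing is also PSPACE-hard [4], but there the remaining capacity has unboundedly many values. For related problems with a bounded state and actions usable once, the results we know of are NP-hardness [5, 6] and an approximation scheme under a monotonicity assumption [7].

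Several ingredients below are borrowed. Formulas with random quantifiers are due to Papadimitriou [8], and their hardness with a gap follows from Shamir's theorem [9]. The second-order term in our costs is a weighted completion time [10], for which a choice of processing times is a known source of NP-hardness [11]. The encoding of clauses by items with two allowed bins resembles the one for graph balancing [12].

## A Appendix: The Proofs

We begin with notation shared by both reductions. Let $\Phi$ be a function on belief states that is zero at the goal. For a step from $X$ to a random successor $Y$, put $\Delta=E[c+\Phi(Y)]-\Phi(X)$. By telescoping, every policy $\rho$ of finite expected cost satisfies

$$\mathrm{cost}(\rho)=\Phi(X_{\rm start})+E\Big[\sum_{\rm steps}\Delta\Big].\tag{1}$$

Both reductions have parameters $\varepsilon$ and $F$. Every non-goal state has a deterministic *quit* action, which reaches the goal at cost $F$.

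A *priced variable* has a *weight* $\omega\ge0$ and a *time* $t>0$, and equals $b$ with probability $\varepsilon t$. The actions it controls are called priced as well. Such an action has a *fee* $\varphi$, reaches the goal exactly when the value is $b$, and for every outcome costs

$$c=\varepsilon(tF-\omega)+\varepsilon^2\varphi.\tag{2}$$

The preference for $b$ is therefore clear at every belief state. At a reachable non-goal state, no priced variable is known to equal $b$.

At a non-goal belief state with observed state $s$, where the unknown variables have total weight $R$, we use

$$\Phi=F-\varepsilon R+\varepsilon^2\chi(s,R)$$

for a function $\chi$ chosen later. Consider a priced action on an unknown variable, taken at $s$, that lowers the remaining weight from $R+\omega$ to $R$. Let $\bar\chi$ be the mean of $\chi(s',R)$ over the next state $s'$, given that the value is not $b$. Expanding $c+(1-\varepsilon t)(F-\varepsilon R+\varepsilon^2\bar\chi)$ gives

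$$\Delta=\varepsilon^2\eta-\varepsilon^3t\bar\chi,\qquad\text{where}\quad \eta=\varphi+tR+\bar\chi-\chi(s,R+\omega).\tag{3}$$

We call $\eta$ the *slack* of the step. Quitting with remaining weight $R$ has

$$\Delta=\varepsilon R-\varepsilon^2\chi(s,R).\tag{4}$$

### A.1 Two Non-Goal States

Let $\Gamma$ be a CNF formula with variables $y_1,\dots,y_n$ and $M\ge1$ nonempty clauses. Clause $C$ has $k_C$ distinct literals. The variables are set in order. Each is either *existential*, and is chosen by a player who sees the earlier values, or *random*, and is set by a fair coin. Let $\mathrm{val}(\Gamma)$ be the largest probability with which the player can satisfy $\Gamma$. Put $m=M+1$.

We first turn $\Gamma$ into a packing problem. Its bins are numbered $1,\dots,J$ in the following order.

1. The *early* bins. For $i=1,\dots,n$ there is a coin bin of size $2m$ if $y_i$ is random, and then in either case a choice bin of size $m$.
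2. The *buffer* bin, of size $4m$. Its number is $e$.
3. The *late* bins. There is a bin of size $m$ for each of the $2n$ literals, then a bin of size $k_C$ for each clause $C$, and then a dump of size $nm-M$.

| Item | Weight | First bin | Second bin |
|---|---|---|---|
| coin of a random $y_i$ | $2m$ | coin bin of $y_i$ | none |
| $x_\ell$, for $\ell\in\{y_i,\neg y_i\}$ | $m$ | choice bin of $y_i$ | bin of $\ell$ |
| buffer item | $4m$ | buffer | none |
| $m$ tokens for each literal $\ell$ | 1 | bin of $\ell$ | the bin of each clause containing $\ell$ for one token each, the dump for the rest |
| $k_C-1$ spares for each clause $C$ | 1 | bin of $C$ | dump |

Figure 1: The items

The total weight $W$ of the items equals the total size of the bins. An *exact packing* puts every item into one of its bins and fills every bin exactly.

Lay the bins out downwards on the positions $W,\dots,1$. Bin $j$ holds the integers $r$ with $r_j<r\le r_{j-1}$, where $r_0=W$ and $r_J=0$. Put

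$$R_0=r_e+2m=\tfrac12(r_{e-1}+r_e),\qquad G=2JW,\qquad \tau=6mG.$$

Let $g_{e-1}=g_e=G$, and let $g_l=1$ for all other $l$. Each bin gets a linear function:

$$\lambda_1(r)=2r,\qquad \lambda_{l+1}(r)=\lambda_l(r)+g_l\,(2r-2r_l-1).\tag{5}$$

Let $\sigma_j$ be the slope of $\lambda_j$. Then $\sigma_j\ge2$, and $0<\sigma_{j'}-\sigma_j\le4G+2J\le5G$ for $j<j'$. For an item of weight $\omega$ write

$$\Lambda_j(R)=\sum_{r=R+1}^{R+\omega}\lambda_j(r)=\Lambda_j(0)+\omega\sigma_jR.$$

The planning problem has non-goal states $A$ and $B$, and starts at $A$. All its variables are priced and take values in $\{b,1,2\}$. Given that a variable is not $b$, it equals 1 with probability $p$.

- An item with weight $\omega$ and first bin $j$ gets a variable of weight $\omega$ and time $\omega\sigma_j$. If the item has a second bin $j'$, then $p=\omega(\sigma_{j'}-\sigma_j)/\tau$, which lies in $(0,5/6]$. Otherwise $p=1/2$.
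- There are as many *delay* variables as items. Each has weight 0, time $\tau$ and $p=1/2$.

An item's variable controls one action for each of its bins. A delay variable controls one action.

| Kind | Belongs to | Taken at | Next state on 1 | Next state on 2 | Fee |
|---|---|---|---|---|---|
| coin | the bin $j$ of a coin | $A$ | $B$ | $A$ | $\Lambda_j(0)-\tau R_0/2$ |
| return | first bin $j$ of $x_{y_i}$, $y_i$ random | $B$ | $A$ | $A$ | $\Lambda_j(0)+\tau R_0$ |
| plain | first bin $j$ of any other item | $A$ | $A$ | $A$ | $\Lambda_j(0)$ |
| slow | second bin $j'$ of an item | $A$ | $B$ | $A$ | $\Lambda_{j'}(0)$ |
| delay | a delay variable | $B$ | $A$ | $A$ | $0$ |

Figure 2: The priced actions

The time of a variable matches the slope of its first bin. The slow action obtains the slope of the second bin by sometimes landing at $B$, where a delay is then spent. In the early bins, $B$ serves instead to record the outcome of a coin.

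Let $\psi(r)=\min_j\lambda_j(r)$, and define

$$\chi(A,R)=\sum_{r=1}^R\psi(r),\qquad \chi(B,R)=\chi(A,R)+\tau\min(R,R_0).$$

Let $N$ be the number of hidden variables. Let $K$ be the largest of all the numbers $t$, $|\varphi|$ and $|\chi(s,R)|$ with $0\le R\le W$. These are integers of polynomial magnitude. Finally, set

$$F=2W,\qquad \varepsilon=\frac1{16NK^2},\qquad \Phi_0=\Phi(X_{\rm start}).$$

An item action that lowers the remaining weight from $R+\omega$ to $R$ *fits* if the positions $R+1,\dots,R+\omega$ all lie in the bin of that action. A step of a single-use policy is *faulty* if it is an item action that does not fit, a delay with $R>R_0$, or a quit with $R>0$.

#### A.1.1 Low-level Properties

**Lemma 1** *In an exact packing, call a literal $\ell$ false if $x_\ell$ lies in its choice bin, and true otherwise. This defines a satisfying assignment of $\Gamma$, and every satisfying assignment arises in this way.*

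**Proof:** A choice bin holds exactly one of its two items, so the assignment is well defined. The bin of a false literal must hold all of that literal's tokens. A clause bin cannot be filled by spares alone, so it holds a token of a true literal.

Conversely, take a satisfying assignment. For a false $\ell$, put $x_\ell$ and the tokens of $\ell$ into their first bins. For a true $\ell$, put them into their second bins. Each clause bin now holds between 1 and $k_C$ tokens and can be completed with spares. The other spares go to the dump, which is filled exactly because the totals agree. ■

**Lemma 2** *All costs are positive, and every optimal policy is single-use.*

**Proof:** Since $t\ge2$ and $\varepsilon|\varphi|\le1$, equation 2 gives $c\ge\varepsilon(4W-W-1)>2\varepsilon W$.

Apply equation 1 from any reachable non-goal state $X$, with $F-2\varepsilon R$ in place of $\Phi$. An action on an unknown variable then has $\Delta=\varepsilon\omega+\varepsilon^2\varphi+2\varepsilon^2tR$. This is nonnegative, because either $\omega\ge1$ or $\varphi=0$. An action on a known variable has $\Delta=c>0$, and quitting has $\Delta=2\varepsilon R\ge0$. Hence $v^*(X)\ge F-2\varepsilon W$.

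An action on a known variable costs more than $2\varepsilon W$ and leads to another reachable non-goal state. It is therefore strictly worse than quitting. ■

**Lemma 3** *A priced action on an unknown variable has $\eta=0$ if the step is not faulty, and $\eta\ge1$ if it is.*

**Proof:** The increment in equation 5 is negative for $r\le r_l$ and positive for $r>r_l$. So $\lambda_j(r)=\psi(r)$ exactly when position $r$ lies in bin $j$. It follows that

$$\mu_j=\sum_{r=R+1}^{R+\omega}\big(\lambda_j(r)-\psi(r)\big)$$

is a nonnegative integer, and is zero exactly when all these positions lie in bin $j$. We substitute each row of Figure 2 into equation 3.

*Plain.* Here $\eta=\mu_j$.

*Delay.* Here $\eta=\tau\max(R-R_0,0)$.

*Return.* Here $\eta=\mu_j+\tau\max(R_0-R-\omega,0)$. If the action fits, then $R>R_0$ and the second term vanishes.

*Coin.* Here $\eta=\mu_j-3mG\max(R_0-R,0)$, which settles the case $R\ge R_0$. If $R<R_0$, the action does not fit. Each of its $2m$ positions then satisfies $r\le R+2m<r_{e-1}$, so

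$$\lambda_j(r)-\psi(r)\ \ge\ \lambda_{e-1}(r)-\lambda_e(r)\ \ge\ G\big(2(R_0-R)+1\big).$$

Thus $\mu_j\ge4mG(R_0-R)+2mG$, and $\eta\ge1$.

*Slow.* We have $p\tau=\omega(\sigma_{j'}-\sigma_j)$. For $R\le R_0$ this gives $\eta=\mu_{j'}$. For $R>R_0$ the action does not fit, since $j'$ is late, and

$$\eta=\mu_j+\Lambda_{j'}(R_0)-\Lambda_j(R_0).$$

It suffices to show that $\lambda_{j'}(r)\ge\lambda_j(r)+1$ for integers $r>R_0$. If $j$ is late, every increment between $j$ and $j'$ is positive. If $j$ is early, the increments $e-1$ and $e$ sum to $G(4r-4R_0-2)\ge2G$, and the others sum to at least $-2JW=-G$. ■

**Lemma 4** *Let $\rho$ be a single-use policy, and let $f$ be the probability that it makes a faulty step. Then $\mathrm{cost}(\rho)\ge\Phi_0+\varepsilon^2(f-1/16)$. If $f=0$, then $\mathrm{cost}(\rho)\le\Phi_0+\varepsilon^2/16$.*

**Proof:** A run has at most $N$ priced steps. Their cubic terms in equation 3 total at most $N\varepsilon^3K^2=\varepsilon^2/16$ in absolute value. By equation 4, quitting has $\Delta=0$ if $R=0$, and otherwise has $\Delta\ge\varepsilon-\varepsilon^2K\ge\varepsilon^2$. Both claims now follow from Lemma 3 and equation 1. ■

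**Lemma 5** *For any input satisfying the first two assumptions of Section 1, both $v^*$ and the least cost of a single-use policy can be computed in polynomial space.*

**Proof:** Fix $H(X)$. The values at all observed states are shortest-path distances along the actions whose outcomes are already determined. A path ends at the goal or with an action on an unknown variable. Such a last action is evaluated by recursive calls in which one more variable is known. The depth of the recursion is at most the number of variables.

The finite values have polynomially many bits, since their denominators divide the product of the input denominators and each path is simple. For single-use policies, delete the actions controlled by known variables. ■

#### A.1.2 Main theorems

**Theorem 1** *If $\mathrm{val}(\Gamma)=1$, then $v^*(X_{\rm start})\le\Phi_0+\varepsilon^2/16$. If $\mathrm{val}(\Gamma)\le1/2$, then $v^*(X_{\rm start})\ge\Phi_0+13\varepsilon^2/32$.*

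**Proof:** Suppose the player has a strategy that always wins. The following policy fills the bins in order, unless a value $b$ ends the run first.

1. For an existential $y_i$, it puts into the choice bin the item of the literal that the strategy makes false.
2. For a random $y_i$, it executes the coin. At $B$ it then takes the return action of $x_{y_i}$, and at $A$ the plain action of $x_{\neg y_i}$.
3. After the early bins it uses the buffer item. The assignment is satisfying, so Lemma 1 extends the choices made to an exact packing.
4. It fills the late bins according to this packing, spending an unused delay whenever it lands at $B$. Then it quits.

Every item action fits, and every delay has $R\le r_e<R_0$. Lemma 4 gives the first claim.

For the second claim let $\rho$ be optimal, and hence single-use. Generate each variable from two independent draws: whether it is $b$, and a *side* in $\{1,2\}$ that is its value otherwise. Condition on no variable being $b$, an event of probability at least $1-N\varepsilon K\ge15/16$. Also fix the sides of all variables other than the coins. The sides of the coins remain independent and fair.

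Every run now ends by quitting. A run with no faulty step uses all the items and fills the bins exactly and in order. By Lemma 1 it yields a satisfying assignment.

In such a run, $R>R_0$ just after the coin of a random $y_i$. The next step is therefore neither a delay nor a quit, and must fill the choice bin of $y_i$. At $B$ only $x_{y_i}$ can do so, and at $A$ only $x_{\neg y_i}$ can. Thus $y_i$ is false exactly when its coin has side 1. The choice bin of an existential variable is filled before any later coin is seen.

Hence $\rho$ defines a strategy for the player. The player simulates $\rho$ with the coin sides given by the random variables, copies its existential choices, and plays arbitrarily after a faulty step. This strategy wins whenever the run has no faulty step. Averaging over the fixed sides gives

$$f\ge\tfrac{15}{16}\big(1-\mathrm{val}(\Gamma)\big)\ge\tfrac{15}{32},$$

and Lemma 4 completes the proof. ■

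**Theorem 2** *The planning problem is PSPACE-complete with two non-goal observed states. This holds even if every variable has three values and controls at most two actions, every optimal policy is single-use, the costs are integers, and all costs, numerators and denominators are written in unary.*

**Proof:** Membership is Lemma 5.

By Shamir's theorem [9], every language in PSPACE has a polynomial-time public-coin interactive proof in which members can be made accepted with probability 1, and non-members with probability at most $1/2$. Make the prover's bits existential and the verifier's bits random. Express the verifier's final test in CNF, with auxiliary existential variables placed last. This maps an input in polynomial time to a formula $\Gamma$ whose value is 1 for members and at most $1/2$ for non-members.

Build the problem above and put $\theta=\Phi_0+\varepsilon^2/4$. Preferences are clear because all variables are priced, and Lemma 2 gives the single-use assumption. By Theorem 1, $v^*(X_{\rm start})\le\theta$ exactly for members.

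Multiplying the costs and $\theta$ by $4/\varepsilon^2$ makes them integers of polynomial magnitude. The probabilities have the common denominator $\tau/\varepsilon$, which is also polynomial. ■

#### A.1.3 Consequences

In this section PPCP starts from zero values and forgets all preferred outcomes during its searches, so its search states are the observed states. On the problems of Theorem 2, each search then expands at most three states and the final policy is optimal, by Theorems 2 and 9 of [1]. The first corollary shows that the difficulty does not come from having to write out a large policy. The second shows that the assumptions are hard to check. We keep the unscaled costs and $\theta=\Phi_0+\varepsilon^2/4$.

**Corollary 1** *Under the restrictions of Theorem 2, finding the first action of an optimal policy is PSPACE-hard. Unless P = PSPACE, $v^*(X_{\rm start})$ has no fully polynomial approximation scheme.*

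**Proof:** Take the formulas for a PSPACE-complete language and for its complement, on disjoint variables. Put a new existential variable $y_1$ first. Add $\neg y_1$ to each clause of the first formula and $y_1$ to each clause of the second, and take the conjunction. One setting of $y_1$ leaves value 1, and the other leaves value at most $1/2$. The optimum is therefore below $\theta$.

A single-use policy whose first step is faulty costs more than $\theta$, by Lemma 4. So does one whose first step selects the wrong setting, by the proof of Theorem 1. The optimal first action thus decides the language.

For the second claim, note that $v^*(X_{\rm start})\le F$. An estimate with relative error $\varepsilon^2/(10F)$ therefore falls on the correct side of $\theta$, and this error is inverse polynomial. ■

**Corollary 2** *With three non-goal observed states, the first two questions below are PSPACE-complete and the third is PSPACE-hard.*

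1. *Are the given preferences clear at every reachable belief state?*
2. *Given that preferences are clear, is some optimal policy single-use?*
3. *Given that preferences are clear, does PPCP return an optimal policy?*

**Proof:** Membership for the first two follows from Lemma 5, since reachable belief states can be enumerated in polynomial space. For hardness, let $v$ be the optimum of a problem built in Theorem 2. Then $v\ne\theta$, $v\le F$ and $0<\theta<F$. Add a new start state $C$ and a fair binary variable $h$.

For the first question, give $C$ one action, controlled by $h$. On $b$ it moves to $A$ at cost 1. Otherwise it reaches the goal at cost $1+\theta$. This preference is clear exactly when $v<\theta$.

For the other questions, give $C$ three actions instead.

- *Go* moves to $A$ at cost 3.
- *Look* reveals $h$ and stays at $C$, at cost 1.
- *Cross* reaches the goal at cost $\theta+1$ if $h=b$, and otherwise stays at $C$ at cost $2F+6$.

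The preference for look is clear because, when $h\neq b$, look and cross are useless loops. The preference for cross is clear because $\theta+1<2F+6$.

At the start, go has value $3+v$, cross has value above $F+3$, and look has value

$$1+\tfrac12\min(\theta+1,\,3+v)+\tfrac12(3+v).$$

If $v<\theta$, go is optimal. There is then a single-use optimal policy, and PPCP is optimal by Theorem 9 of [1].

If $v>\theta$, every optimal policy looks and then crosses on $b$, so none is single-use. PPCP never selects look, because look is a loop in its search graph and its searches return finite paths (Corollary 2 of [1]). So PPCP is not optimal. ■

### A.2 Binary Hidden Variables

A binary variable cannot both offer an exit and choose between two non-goal states. The coins therefore cannot be priced, and another device must stop a policy from reusing a coin whose value it knows.

We reduce from the PSPACE-complete problem of deciding a quantified CNF formula. Let the formula have $n$ variables, of which $k$ are universal, $M\ge1$ nonempty clauses, and $L$ occurrences of literals. For a small $\zeta>0$ put

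$$\tau=\zeta^2,\qquad\nu=\zeta^3,\qquad\varepsilon=\zeta^4,\qquad F=2.$$

The constants in $O(\cdot)$ below do not depend on $\zeta$ and are at most exponential in a polynomial of the formula's size. An action may carry *tolls*, each of which adds $\varepsilon^2\nu$ times its amount to the cost.

The non-goal states are $A_0,A_1,U_0,U_1,B,C$, and the start is $A_0$. A subscript $q$ stores one bit. For a priced action we list its move when the value is not $b$.

There are $T=n+2L+1$ *slots*. Each formula variable, in order, has a setting slot followed by a writing slot for each of its occurrences. Next, clause by clause, each occurrence has a reading slot. A final slot comes last. Slot $z$ has a priced *clock* variable of weight 1. Its actions have *target* $z-1$ and are given in Figure 3.

| Slot | Moves, for each $q\in\{0,1\}$ |
|---|---|
| setting, existential | $A_q\to A_0$ and $A_q\to A_1$ |
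| setting, universal | $A_q\to C$ |
| writing | $A_q\to U_q$ if the value $q$ makes the literal false, and $A_q\to A_q$ otherwise |
| reading | *take* $A_q\to U_1$ and *pass* $A_q\to A_{q'}$, where $q'=0$ in a clause's first slot and $q'=q$ otherwise |
| final | $A_q\to A_q$ |

Figure 3: The clock actions

A pass into $A_0$ in the last slot of a clause carries a *clause toll* $1/M$. The remaining variables and actions are as follows.

- An occurrence with writing slot $z$ and reading slot $z'$ has a priced variable of weight $\tau/(2(z'-z))$. It controls the moves $U_q\to A_q$ with target $z$, and the move $U_1\to B$ with target $z'$.
- There are $L$ priced delay variables of weight 0 and time $\tau$. Each controls a move $B\to A_1$ with fee 0.
- For $l=1,\dots,k$ let $d_l=4^{k-l+1}$. *Coin* $l$ differs from $b$ with probability $1/d_l$ and controls one action at $C$. This action moves to $A_0$ with toll $d_l$ on $b$, and otherwise to $A_1$ with toll $d_l+2$.
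- A deterministic *switch* moves from $A_0$ to $A_1$ with toll 2.
- In the slot after the $j$th universal setting slot, the actions leaving $A_1$ carry an extra toll $d_j^2-2$.

Coins and the switch cost only their tolls. Every combination of coin values has probability at least $\pi=\prod_l1/d_l$.

A clock or occurrence variable with weight $\omega$ and smallest target $z$ has time $\omega(2z+\omega)$. Let $W$ be the total weight, and put

$$\chi(s,R)=\tfrac13\big((W-R)^3-W^3\big)+\begin{cases}\tau R&\text{if }s=B,\\0&\text{otherwise.}\end{cases}$$

Let $x$ be the weight already used before a step. By equation 3, a clock or occurrence action with target $z$ has slack $\omega x^2-2\omega zx$ plus a constant. This includes the moves into $B$, by the choice of the occurrence weights. We choose each fee so that the slack, excluding tolls, is exactly

$$\eta=\omega(x-z)^2.\tag{6}$$

Delays have slack zero.

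A step is now called *faulty* in three cases: it is a priced action on a known variable, or its target differs from the number of known clock variables, or it is a quit with $R>0$. A policy is *fault-free* if no run has a faulty step. For such a policy, $\mathrm{toll}(\rho)$ is its expected total toll given that no priced variable equals $b$. Again $\Phi_0=\Phi(X_{\rm start})$.

**Lemma 6** *For small $\zeta$, costs are positive and preferences are clear. A fault-free policy costs $\Phi_0+\varepsilon^2\nu(\mathrm{toll}(\rho)\pm O(\zeta))$. Every other policy costs at least $\Phi_0+\varepsilon^2\nu\big(\pi/(16T\zeta)-O(\zeta)\big)$.*

**Proof:** Every positive weight is at least $\tau/(2T)$, and so is $tF-\omega$ for every priced variable. Hence priced actions cost at least $\varepsilon\tau/(2T)-O(\varepsilon^2)$, which is positive.

Only the preferences of the coins need checking. After outcome $b$, a policy can switch to $A_1$ and imitate any policy for the other outcome. It does so by adding a switch after each later use of that coin. The total cost is the same, so $b$ is clearly preferred.

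The number $x$ exceeds the number of known clock variables by at most $L\tau\le1/2$. By equation 6, a non-faulty priced step has $0\le\eta\le(L\tau)^2=\nu\,O(\zeta)$. Its cubic term is $O(\varepsilon^3)=\varepsilon^2\nu\,O(\zeta)$. Coins and switches leave $\Phi$ unchanged, and a non-faulty quit has $\Delta=0$. A fault-free run has $O(T)$ steps and is cut short by a value $b$ with probability $O(\varepsilon)$. Equation 1 now gives the first estimate.

An action on an unknown variable with the wrong target has $\eta\ge\omega/4\ge\tau/(8T)$. The other faulty steps have $\Delta\ge\varepsilon\tau/(2T)-O(\varepsilon^2)\ge\varepsilon^2$. A faulty step that occurs in some run also occurs whenever the coins have the same values and no priced variable is $b$. It therefore has probability at least $\pi/2$. The only negative contributions to equation 1 are the cubic terms, at most one per variable. This gives the second estimate. ■

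A fault-free policy passes through the slots in order, and visits $C$ once for each universal variable. Call it *honest* if it never switches and always uses coin $j$ at its $j$th visit to $C$. Put $Z=\sum_j2d_j$.

**Lemma 7** *The least toll of an honest policy is $Z$ if the formula is true, and lies in $[Z+\pi/M,\,Z+1]$ otherwise. A fault-free policy that is not honest exceeds this least toll by at least $\pi$.*

**Proof:** Assume throughout that no priced variable is $b$. In an honest run, the stored bit gives each formula variable a value during its writing slots. Universal variables get their values from their own coins.

The variable of an occurrence is used in its writing slot exactly when the literal is false. It must be used exactly once, so the policy takes in the reading slot exactly when the literal is true. The clause tolls thus sum to the fraction of unsatisfied clauses. Conversely, every strategy for the existential variables gives an honest policy.

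Using coin $l$ at visit $j$ incurs toll $d_l$, and a further $d_j^2$ if its value is not $b$. For $l=j$ and an unknown coin, the mean is $2d_j$. This proves the first sentence.

Suppose visit $j$ is the first to use a coin $l\neq j$. If $l<j$, it incurs at least $d_l\ge4d_j$. If $l>j$, the coin is unknown, and the mean is at least $d_j^2/d_l\ge4d_j$. Honest play pays $\sum_{i\ge j}2d_i<8d_j/3$ for this visit and all later ones together. So the wrong coin adds more than 2 to the expected coin tolls. A switch also adds at least 2.

Now modify a dishonest policy so that it continues honestly from the point of its first dishonest step. On the affected runs this saves at least 2 in expectation, and adds at most 1 in clause tolls. These runs have probability at least $\pi$. ■

**Theorem 3** *With numbers written in binary, the planning problem is PSPACE-complete for binary hidden variables and six non-goal observed states.*

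**Proof:** Membership is Lemma 5. Choose $\zeta$ so small that Lemma 6 applies, its $O(\zeta)$ terms are below $\pi/(4M)$, and $\pi/(16T\zeta)>Z+2$. Polynomially many bits suffice.

By Lemmas 6 and 7, every optimal policy is fault-free and honest, and hence single-use. The formula is true exactly when $v^*(X_{\rm start})\le\Phi_0+\varepsilon^2\nu\,(Z+\pi/(2M))$. ■

### A.3 One Non-Goal State

This section shows that the number two in Theorem 2 cannot be lowered unless P = PSPACE. Let $A$ be the only non-goal state. Call an action *sure* if it reaches the goal whatever the hidden values are. If there is no sure action, then every single-use policy fails with positive probability and the optimum is infinite. Otherwise let $F$ be the least cost of a sure action.

For an action $a$ controlled by $h_i$, let $E_a$ be the set of values on which $a$ reaches the goal. Let $D_i$ be the union of the sets $E_a$ over the actions controlled by $h_i$ that have $c(A,a,S_{\rm goal})<F$.

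**Lemma 8** *If a single-use optimal policy executes an action $a$ that is not sure, then $a$ is controlled by some $h_i$ and $E_a=D_i\ne\emptyset$.*

**Proof:** A deterministic loop is never optimal, so $a$ is controlled by some $h_i$. Let $a$ be executed at $X$, and let $Y$ be a non-goal outcome. The continuation from $Y$ does not use $h_i$ and could be run from $X$, so $v^*(Y)\ge v^*(X)$.

Every non-goal outcome thus has total cost above $v^*(X)$, which is the mean over all outcomes. Hence $E_a\neq\emptyset$ and $c(A,a,S_{\rm goal})<v^*(X)\le F$. In particular, $E_a\subseteq D_i$.

Suppose some value lies in $D_i\setminus E_a$. With positive probability $h_i$ has this value and all later actions that are not sure fail. The policy then pays at least $F$ for a sure action, although it knows an exit costing less than $F$. This contradicts optimality. ■

**Theorem 4** *With one non-goal observed state, the planning problem is solvable in polynomial time, for variables with any finite numbers of values.*

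**Proof:** For each $i$, consider the actions controlled by $h_i$ that are not sure and have $E_a=D_i\ne\emptyset$. If there are any, keep one of least expected cost $e_i$, and let $P_i$ be the probability of $D_i$. By Lemma 8, some optimal policy uses only the kept actions, each at most once, and a cheapest sure action.

The value seen at a failure does not affect any other kept action. So the policy may be taken to be a fixed list followed by the sure action. The list $1,\dots,r$ costs

$$\sum_{i=1}^re_i\prod_{j<i}(1-P_j)+F\prod_{j\le r}(1-P_j).$$

Exchanging neighbours, as in the classical ratio rule [10], shows that nondecreasing order of $e_i/P_i$ is best. A last entry with ratio at least $F$ can be dropped without loss.

The cost of any tail of the list is a weighted average of its ratios and $F$. So a missing action with ratio below $F$ can be inserted at its sorted place without loss. It is therefore optimal to try all kept actions with $e_i/P_i<F$ in sorted order, and then take the sure action. ■
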